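# ON THE ROLE OF PARITY IN THE IDENTIFIABILITY OF A SUPERSATURATED DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the correlations in a design are at most $\rho$ in absolute value, the correlation matrix of any $p$ factors has smallest eigenvalue at least $1-(p-1)\rho$. For real columns this is best possible. Chen and Lin (1995) noticed that two-level columns cannot attain it when $p$ is odd and $\rho=1/(p-1)$. We ask how much the restriction to two levels is really worth. We find the exact minimum of the smallest eigenvalue for every $p$ and $\rho$. In particular, the sharp condition for estimating an odd number $p$ of effects is $\rho<1/(p-2)$. We also show that $q$ active factors are identifiable whenever $\rho<1/(2q-3)$, unless all their effects have the same magnitude. This is one factor more than can be guaranteed for real columns. Finally, the least maximum correlation of a minimal dependent set of $p$ two-level columns, which is $1/(p-1)$ for even $p$, is shown to be $1/\{p-4+2p^{-1/2}+O(p^{-1})\}$ for odd $p$.

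**Key words:** Alias; Circuit; Coherence; Estimability; Smallest eigenvalue.

## 1 Introduction

A supersaturated design has too few runs to estimate all of its main effects, so its usefulness depends on small subsets of its columns. These subsets are usually too numerous to inspect. It is therefore common to rely on guarantees that involve only the maximum absolute correlation $\rho$.

Chen and Lin (1995) proved that any $p$ columns are linearly independent if $\rho<1/(p-1)$. The same inequality is the coherence bound of sparse approximation (Donoho and Elad, 2003; Gribonval and Nielsen, 2003), and it bounds the resolution rank of Deng, Lin and Wang (1999). For real columns the regular simplex shows that it is sharp. See Fickus, Jasper, King and Mixon (2018) for the case of equality, and Bukh and Cox (2020) for several simultaneous dependencies. Refinements such as those of Zhao (2013) and Stanković (2021) accordingly use more information about the correlations than their maximum.

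Chen and Lin also made an observation that is special to two levels. An odd number of $\pm1$'s cannot add to zero, so for odd $p$ independence persists at $\rho=1/(p-1)$. To our knowledge this single boundary value has remained the only gain drawn from the two-level structure for this problem. It gives no bound on the variances of the estimates, and it leaves open what happens for larger $\rho$.

In Section 2 we determine the sharp eigenvalue bound for two-level designs. The proof uses the parity inequality familiar from the cut polytope (Deza and Laurent, 1997), a weighted form of an inequality of Ghorbani and Majidi (2021) for signed graphs, and an explicit construction. In Section 3 we study the linear relations that weakly correlated two-level columns can satisfy. Parity forces the first such relations to have even length and coefficients $\pm1$. We locate the points at which unequal coefficients and odd lengths become possible.

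## 2 Estimability and the Smallest Eigenvalue

The model is $Y=\mu\mathbf 1+\mathbf X\beta+\epsilon$, with uncorrelated errors of variance $\sigma^2$. The $n\times k$ matrix $\mathbf X$ has entries $\pm1$ and balanced columns $\xi_1,\dots,\xi_k$. Write $\rho_{ij}=\xi_i'\xi_j/n$. Let $\mathbf X_p$ consist of $p\ge2$ columns, let $G=\mathbf X_p'\mathbf X_p/n$, and let $J=\mathbf 1\mathbf 1'$. If $x=(x_1,\dots,x_p)'$ is a uniformly chosen run of $\mathbf X_p$, then $G=E(xx')$. Put $S=x_1+\dots+x_p$, an integer with the parity of $p$.

Conversely, every distribution on $\{\pm1\}^p$ with rational probabilities yields a design with $G=E(xx')$. List the sign vectors with the appropriate multiplicities and fold over to balance the columns.

This design can be made supersaturated without violating a bound $\rho>0$ on its correlations. Replicate the runs until $n$ is large and append $n$ independent random balanced columns. By Hoeffding (1963), each new correlation exceeds $\rho$ in absolute value with probability at most $2e^{-n\rho^2/4}$, so some choice succeeds. All examples below are therefore given as distributions.

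**LEMMA 1** *Suppose $|\rho_{ij}|\le\rho$ for $i\ne j$, where $\rho>0$. Let $\lambda$ be the smallest eigenvalue of $G$, and set*
$$N=1+(1-\lambda)/\rho,\qquad D=p-N .$$
*Change the signs of columns so that $\lambda$ has an eigenvector $a\ge0$, scaled to have $\mathbf 1'a=N$. Let $W$ have zero diagonal and entries $w_{ij}=(\rho+\rho_{ij})/(2\rho)\in[0,1]$. Then $d=\mathbf 1-a$ satisfies*
$$d=\frac2N\,Wa\ge0,\qquad \mathbf 1'd=D. \tag{1}$$
*If $\lambda=0$, then $S=d'x$, and hence $|S|\le D$, in every run.*

*Proof:* We have $G=(1+\rho)I-\rho J+2\rho W$ and $1+\rho-\lambda=\rho N$. Thus $Ga=\lambda a$ reads $Na-N\mathbf 1+2Wa=0$, which gives (1). If $\lambda=0$, then $a'x=0$ in every run. Q.E.D.

For $\lambda=0$, the inequality $a_i\le1$ is the standard bound on the entries of a null vector (Donoho and Elad, 2003; Gribonval and Nielsen, 2003). Combined with the integrality of $S$, it gives our first result.

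**THEOREM 1** *If $p\ge3$ is odd and $|\rho_{ij}|\le\rho<1/(p-2)$ for $i\neq j$, then $\mathbf X_p$ has full rank.*

*Proof:* Otherwise $|S|\le D=p-1-1/\rho<1$, although $S$ is odd. Q.E.D.

Full rank says nothing about precision. After projection onto $\mathbf X_p$, the largest variance of the least squares estimate of $c'\beta$, over unit vectors $c$, is $\sigma^2/(n\lambda)$. The next theorem gives the worst case exactly.

**THEOREM 2** *Let $0<\rho\le1$ be rational. Among two-level designs with $|\rho_{ij}|\le\rho$ for $i\ne j$, the smallest eigenvalue of $G$ has a minimum $L(p,\rho)$, given as follows.*

*(i) If $p$ is even or $\rho\le1/p$, then $L(p,\rho)=\max\{0,\,1-(p-1)\rho\}$.*

*(ii) Let $p$ be odd and $1/p\le\rho\le1/(p-2)$. Put $\kappa=(p-1)(p-1/\rho)/4$ and $f=\kappa-\lfloor\kappa\rfloor$. Then*
$$L(p,\rho)=1-(p-1-\delta)\rho,$$
*where $\delta$ is the unique solution in $[0,1]$ of*
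$$\delta(p-\delta)^2=4\kappa(p-1-\kappa)+4f(1-f)(1-\delta). \tag{2}$$

*(iii) If $p$ is odd and $\rho\ge1/(p-2)$, then $L(p,\rho)=0$.*

Part (iii) shows that Theorem 1 is sharp. For part (ii) we need two lemmas and some notation. Write $p=2m+1$, so that $0\le\kappa\le m$. Let $\langle t\rangle$ be the fractional part of $t$, and let $\psi(t)=\langle t\rangle(1-\langle t\rangle)$. With $D=p-N$, define
$$
\begin{aligned}
\Psi(N,t)&=(N-p+1)\{N^2-N-p+1+4\psi(t)\}-(p-1-2t)^2\\
&=4t(p-1-t)+4\psi(t)(1-D)-DN^2\\
&=(N-p+1)\{N^2-4t+4\psi(t)\}-(N-2t)^2 .
\end{aligned}\tag{3}
$$
The three forms agree on expansion. By the first, $\Psi(N,\kappa)$ is strictly increasing for $p-1\le N\le p$, nonpositive at $p-1$, and nonnegative at $p$. By the second, (2) says that $\Psi(p-\delta,\kappa)=0$. Hence $\delta$ is well defined.

**LEMMA 2** *In the setting of Lemma 1, let $p=2m+1$, $D<1$ and $t=\sum_{i<j}w_{ij}$. Then $\Psi(N,v)\le0$ for all $0\le v\le t$.*

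When all $w_{ij}$ are 0 or 1, the inequality $\Psi(N,t)\le0$ follows from Corollary 4 of Ghorbani and Majidi (2021). We need fractional weights, and give a different proof.

*Proof:* Put $r=W\mathbf 1$. By (1), $r'a=ND/2$, so
$$2t=ND/2+r'd. \tag{4}$$
Since $r_i\le t$, we have $r'd\le tD\le t$. Therefore $t\le D(p-D)/2<m$.

Regard the pairs $e=\{i,j\}$ as edges with weights $w_e$. Let $Q=\sum_e w_e^2$, and let $\Pi$ be the sum of $w_ew_{e'}$ over ordered pairs of disjoint edges. Counting pairs of edges gives $r'r=t^2+Q-\Pi$.

In $(W^2r)_j=\sum_{i,l}w_{ji}w_{il}r_l$, the terms with $l=j$ add to $r_j\sum_{e\ni j}w_e^2$. In the other terms use $r_l\ge w_{il}$. This gives
$$(W^2r)_j\ \ge\ \sum_i w_{ji}\sum_{e\cap\{i,j\}\ne\emptyset}w_e^2\ \ge\ Qr_j-\sum_iw_{ji}\sum_{e\cap\{i,j\}=\emptyset}w_e .$$
Multiplying by $a_j\in[0,1]$ and summing, we get $a'W^2r\ge QND/2-2\Pi$. By (1),
$$r'Wa=r'r-\frac2N\,r'W^2a\le t^2+Q(1-D)-\Big(1-\frac4N\Big)\Pi\le t^2+Q(1-D).$$
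The last step holds because $\Pi=0$ for $p=3$, while $N>4$ for $p\ge5$. Now (1) and (4) yield
$$DN^2=4tN-4r'Wa\ge4t(p-1-t)+4(t-Q)(1-D).$$
Numbers in $[0,1]$ with sum $t$ have sum of squares at most $\lfloor t\rfloor+\langle t\rangle^2=t-\psi(t)$. Thus $\Psi(N,t)\le0$.

It remains to show that the continuous function $\Psi(N,\cdot)$ increases on $[0,t]$. Put $u=1-D\in(0,1]$. At a noninteger $v$ the derivative is $4\{2(m-v)-2u\langle v\rangle+u\}$, which is positive if $v<m-1$.

Suppose $m-1<v\le t$. The first form in (3) and $\Psi(N,t)\le0$ give $u\psi(t)\le(1-\langle t\rangle)^2$. Hence $u\langle v\rangle\le u\langle t\rangle\le1-\langle t\rangle\le m-v$, and the derivative is again positive. Q.E.D.

**LEMMA 3** *Under the assumptions of Theorem 2(ii), let $w=(w_2,\dots,w_p)'$ have $\lfloor\kappa\rfloor$ entries equal to 1, one entry equal to $f$, and all others 0. There is a two-level design with*
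$$\rho_{1j}=\rho(2w_j-1),\qquad \rho_{ij}=-\rho\qquad(i,j\ge2,\ i\ne j).$$

*Proof:* Note that $1/\rho=2m+1-2\kappa/m$. Set $x_1=1$, $y=(x_2,\dots,x_p)'$ and $\pi=\rho(m-\kappa)$. Spread probability $\pi$ uniformly over the vectors $y$ with sum $-2$. Give each $y$ with sum 0 the probability
$$\{1-\pi+\rho(2-1/m)\,w'y\}\Big/\binom{2m}{m}.$$
Since $w'y\ge-\kappa$, the numerator is at least $\rho(m+1)(1-\kappa/m)\ge0$.

The term $w'y$ is odd in $y$, so it contributes neither to the total probability nor to the second moments of $y$. The probabilities therefore add to one, and the $E(x_ix_j)$ with $2\le i<j$ have a common value. From $E(\mathbf 1'y)^2=4\pi$, this value is $(2\pi/m-1)/(2m-1)=-\rho$. Finally,
$$E(x_1x_j)=-\frac{\pi}{m}+\rho\Big(2-\frac1m\Big)\frac{2mw_j-\kappa}{2m-1}=\rho(2w_j-1).$$
Q.E.D.

*Proof of Theorem 2:* In Lemma 1 we have $\lambda=1-(p-1-D)\rho$ and $D\ge0$. This gives the lower bound in (i).

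For even $p$, the uniform distribution on $\{S=0\}$ has all correlations equal to $-1/(p-1)$. For odd $p$, the uniform distribution on $\{S=1\}$ has all correlations equal to $-1/p$. These distributions and their mixtures with the full factorial attain (i). Part (iii) follows by adjoining an independent random sign to the example with $p-1$ columns.

For the lower bound in (ii) we must show that $D\ge\delta$, so we may assume $D<1$. Since $S$ is odd,
$$1\le E(S^2)=p-p(p-1)\rho+4\rho t,$$
that is, $t\ge\kappa$. Lemma 2 gives $\Psi(N,\kappa)\le0$, and so $N\le p-\delta$.

For equality, take the design of Lemma 3. If $\kappa=m$, then $\delta=1$ and the last $2m$ columns add to zero, as required. If $\kappa<m$, put $N=p-\delta$ and $u=1-\delta>0$, and define
$$a_1=Nu,\qquad a_j=N-2\kappa-2uw_j\quad(j\ge2).$$
Here $W$ is supported on its first row and column, with $w_{1j}=w_j$, and $\mathbf 1'a=N(N-2\kappa)$. Rows $2,\dots,p$ of the equation $(J-2W)a=Na$ follow at once. Row 1 says that $(N-2\kappa)^2+4u\{\kappa-\psi(\kappa)\}=uN^2$, which is $\Psi(N,\kappa)=0$ in its third form. Hence $G=(1+\rho)I-\rho(J-2W)$ has the eigenvalue $1-(p-1-\delta)\rho$. Q.E.D.

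Consider the value $\rho=1/(p-1)$ treated by Chen and Lin, where the classical eigenvalue bound is zero. For odd $p$ we obtain $L=\delta/(p-1)$, with $\delta\to3/4$ as $p\to\infty$. For their example of five factors and $\rho=1/4$, the exact minimum is $(7-\sqrt{33})/8$. Table 1 lists further values.

**Table 1: Sharp guarantees for an odd number of factors**

| $p$ | 3 | 5 | 7 | 9 | 11 |
|---|---|---|---|---|---|
| Full rank by Chen and Lin if $\rho\le$ | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |
| $L(p,\rho)$ at that value | 0.293 | 0.157 | 0.114 | 0.087 | 0.071 |
| Full rank by Theorem 1 if $\rho<$ | 1 | 1/3 | 1/5 | 1/7 | 1/9 |

## 3 Identifiability and Alias Structure

Two models with $q$ active factors each can have the same mean response only through a linear relation among at most $2q$ columns. The coefficients of that relation determine which effects are confused. We call a set of columns a *circuit* if it is dependent and all its proper subsets are independent. A circuit satisfies a single relation, up to scale.

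In the examples of this section the columns are divided into blocks, and $S_A$ denotes the sum of a run over block $A$. Given the block sums, the run is chosen uniformly. If some run contains both signs in a block, then exchanging signs within that block shows that every relation has constant coefficients there.

**THEOREM 3** *Let $p\ge4$ be even and $|\rho_{ij}|\le\rho<1/(p-3)$ for $i\ne j$. If $\mathbf X_p$ is singular, then its columns form a circuit with relation $\pm\xi_1\pm\dots\pm\xi_p=0$. For every even $p\ge6$ there is a circuit of $p$ columns, with maximum correlation $1/(p-3)$, whose coefficients are not all of one magnitude.*

*Proof:* In Lemma 1 we have $|S|\le D<2$. Since $S$ is even, it vanishes in every run. Any $p-1$ of the columns are independent by Theorem 1, so they form a circuit with this relation.

For the example, let $\rho=1/(p-3)$. Take blocks $A$ and $B$ of even sizes $g=2\lfloor(p+2)/4\rfloor\ge4$ and $l=p-g$, so that $g-2\le l\le g$. Let $(S_A,S_B)=(g,2-g)$ with probability $\pi=l\rho/(g-2)\le2/3$, and let $(S_A,S_B)=(0,0)$ otherwise.

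The correlations between the blocks equal $-\pi(g-2)/l=-\rho$. Those within $B$ and within $A$ equal, respectively,
$$\frac{\pi(g-2)^2-l}{l(l-1)}=-\rho,\qquad \frac{\pi g-1}{g-1}=\rho\left\{\frac{2(p-2)}{(g-1)(g-2)}-1\right\}.$$
The last value lies in $[-\rho,\rho]$, because $(g-1)(g-2)\ge2g-2\ge p-2$. The only relation has coefficient $g-2$ on $A$ and $g$ on $B$. Q.E.D.

**COROLLARY 1** *Let $q\ge2$, and let the maximum correlation of $\mathbf X$ be less than $1/(2q-3)$. Suppose that $\beta$ has at most $q$ nonzero entries. Then no other vector with at most $q$ nonzero entries gives the same mean response, unless $\beta$ has exactly $q$ nonzero entries, all of the same magnitude.*

*Proof:* The columns are balanced, so the mean response determines $\mu$ and $\mathbf X\beta$. Let $\beta^*\ne\beta$ be a competitor. By Theorems 1 and 2(i), any $2q-1$ or fewer columns are independent. Hence $\beta-\beta^*$ has exactly $2q$ nonzero entries, and the two supports are disjoint and of size $q$. By Theorem 3 these entries have a common magnitude. Q.E.D.

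For $q\ge3$, the example in Theorem 3 shows that the constant $1/(2q-3)$ cannot be increased. With real columns the conclusion fails for every bound $\rho>1/(2q-1)$: move one vertex of a regular simplex with $2q$ vertices slightly on the unit sphere of its span. For instance, three active effects that are not all of one size are identifiable in every two-level design with $\rho<1/3$. With real columns the guarantee ends at $1/5$.

We now turn to circuits of odd size. The singular design in Theorem 2(iii) is only an even circuit with one more column attached, so it does not tell us when an odd circuit can occur. Let $\rho_p$ be the infimum of the maximum correlation over two-level circuits of $p$ columns. For even $p$, Theorems 2 and 3 give $1/\rho_p=p-1$.

**THEOREM 4** *As $p\to\infty$ through odd values,*
$$\frac1{\rho_p}=p-4+\frac2{\sqrt p}+O\Big(\frac1p\Big).$$

*Proof:* Throughout, $p$ is large and all implied constants are absolute.

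*(a) Construction.* Let $g=\sqrt p+c$ be an odd integer with $2\le c<4$, and let $l=p-1-g$. Take one single column and blocks $A$ and $B$ of sizes $g$ and $l$. Define $\theta$, $\pi$ and $\rho$ by
$$\theta=\frac{g(g-3)}{l-1},\qquad \frac1\pi=g-1-\frac2{g-1}+\theta,\qquad \rho=\frac{1-\pi+\pi g(g-2)}{gl}.$$
Then $\theta=1+(2c-2)p^{-1/2}+O(p^{-1})$ and $1/\pi=g+O(p^{-1/2})$. Let $(x_1,S_A,S_B)$ equal $(-1,g,2-g)$ with probability $\pi$, and $(1,1,-1)$ otherwise. The only relation is
$$2x_1+(g-1)S_A+(g+1)S_B=0,$$
so the columns form a circuit.

The correlations between $A$ and $B$ equal $-\rho$. Those within $B$ equal $-\{g-\pi(g-1)\theta\}/(gl)$, which is also $-\rho$ by the choice of $\pi$. Evaluating $E\{S_B(S_A+S_B)\}$ in two ways gives $-2\pi(g-2)=l-l(p-2)\rho$. Hence
$$\frac1\rho=p-4+\frac{2(1-\pi)}{1-\pi+\pi g(g-2)}=p-4+\frac2{\sqrt p}+O(p^{-1}).$$

The correlations within $A$ equal
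$$\gamma=\frac{\pi(g+1)-1}{g}=\frac\pi g\Big(2+\frac2{g-1}-\theta\Big)=\frac1p\Big\{1-\frac{4(c-1)}{\sqrt p}+O(p^{-1})\Big\},$$
so $0<\gamma<\rho$. The first column has correlation $-\gamma$ with the columns in $A$. Its correlation with those in $B$ is $\{\pi(g-1)-1\}/l=O(p^{-3/2})$. Thus $\rho$ is the maximum correlation.

*(b) An identity for odd circuits.* Take any circuit of $p$ columns, with maximum correlation $\rho$, and apply Lemma 1. Since $D=p-1-1/\rho$, we must prove that
$$D\ge3-2p^{-1/2}-O(p^{-1}). \tag{5}$$
We may assume $D<3$. Then $S=\pm1$ in every run, $D\ge1$, and $N>p-3$.

Put $F=2W/N$ and $b=F\mathbf 1$. We have
$$G=(1+\rho)(I+F-J/N),\qquad 0\le F_{ij}\le2/N,\qquad d=Fa,\qquad b=d+Fd,$$
and $0\le(Fd)_j\le2D/N$. The sign vector $z=Sx$ satisfies $\mathbf 1'z=d'z=1$, $E(zz')=G$ and $E(z_j)=(1+\rho)(b_j-D/N)$. Taking expectations in $d'z=1$, and using $1/(1+\rho)=1-1/N$, we find
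$$d'd=1+(D^2-1)/N-d'Fd\ge1-10/N. \tag{6}$$

Let $d_1$ be the largest entry of $d$, and put $s=a_1=1-d_1>0$. The event $z_1=-1$ has positive probability, since otherwise $\xi_2+\dots+\xi_p=0$. For $j\ge2$ let
$$h_j=E(z_j\mid z_1=-1)=\frac{E(z_j)-\rho_{1j}}{1-E(z_1)}=\frac{b_j-F_{1j}-(D-1)/N}{\tau},$$
where $\tau=1-b_1+(D-1)/N>0$. The bounds on $F$ and $Fd$, together with $h_j\le1$, give
$$|\tau-s|\le4/N,\qquad|\tau h_j-d_j|\le4/N,\qquad d_j\le s+8/N\qquad(j\ge2). \tag{7}$$

Conditioning $d'z=1$ on $z_1=-1$ yields $\sum_{j\ge2}d_jh_j=1+d_1$. Since $d=Fa$, it follows that
$$D=3-2s+\sum_{j\ge2}d_j(1-h_j)=3-2s+\sum_{i=1}^pa_iv_i, \tag{8}$$
where $v_i=\sum_{j\ge2}F_{ij}(1-h_j)\ge0$. This proves (5) when $s\le p^{-1/2}$.

*(c) Estimating the sum in (8).* Assume now that $s>p^{-1/2}$, and put $\eta=1/(ps)<p^{-1/2}$. By (7), $1/(N\tau)=\eta\{1+O(\eta)\}$ and
$$v_i\ge\sum_{j\ge2}F_{ij}-\frac{2(D-d_1)+4b_i}{N\tau}.$$
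For $i=1$ this gives $v_1\ge1-s-O(\eta)$. For $i\ge2$ we have $\sum_{j\ge2}F_{ij}\ge d_i-2/N$, $b_i=O(s)$ and $D-d_1<2+s$. Hence $v_i\ge d_i-4\eta-O(p^{-1})$.

By (6), the nonnegative quantity $U=\sum_{i\ge2}d_iv_i$ therefore satisfies
$$U\ge s(2-s)-8\eta-O(p^{-1}). \tag{9}$$
Let $M=\max_{i\ge2}d_i$, so that $0<M<1$. Then $a_i\ge(1/M-1)d_i$ for $i\ge2$, and (8) gives
$$D\ge3-s-s^2+(1/M-1)U-O(p^{-1}). \tag{10}$$

*(d) Conclusion.* Suppose first that $s\ge1/2$. From (6) and $d'd\le3d_1$ we get $1-s\ge1/4$. Also $M\le1-s$ and $\eta\le2/p$. Then (9) and (10) give
$$D\ge3-s-s^2+\frac{s^2(2-s)}{1-s}-O(p^{-1})=3+\frac{s(2s-1)}{1-s}-O(p^{-1}),$$
which implies (5).

Suppose next that $p^{-1/2}<s<1/2$. By (7), $s(1/M-1)\ge1-s-O(\eta)>0$. By (9), $U/s\ge2-s-8/(ps^2)-O(\eta)$, and the right side is bounded. So (10) gives, for an absolute constant $K>0$,
$$D\ge\phi(s):=5-4s-\frac8{ps^2}-\frac K{ps}.$$
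Put $s_0=2p^{-1/2}+(5+K/4)p^{-1}$. Then
$$\phi(s_0)=3+2p^{-1/2}+O(p^{-1}),\qquad \phi(1/2)=3-O(p^{-1}).$$
Since $\phi$ is concave, (5) holds for $s_0\le s<1/2$. For $s<s_0$, dropping the term in $U$ from (10) gives $D\ge3-s_0-s_0^2-O(p^{-1})$, which is again (5). Q.E.D.

## 4 Remarks

Parity affects only the lower end of the spectrum. A mixture of the full factorial with the two constant runs has all correlations equal to any given rational $\rho\in[0,1]$. Its largest eigenvalue attains the classical bound $1+(p-1)\rho$ for every $p$.

The guarantees above hold for every run size, but the examples that show their sharpness may need many runs. For a fixed small $n$, stronger statements may be possible. Theorem 4 is asymptotic, and we have not determined $\rho_p$ exactly for individual odd $p$.

Corollary 1 concerns the mean response. It says that the true model can be distinguished from every competitor with at most $q$ active factors. It does not assert that ranking the marginal estimates, as studied by Chen and Lin, will find that model.
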